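\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{openquestion}{Open Question}
\newcommand{\wind}[1]{\textsc{#1-Multiwinner}}

\begin{document}

\title{Parameterized Complexity of Multiwinner Determination:\\
Short Proofs Without Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit winner determination for minimax approval voting (MAV), proportional approval voting (PAV), and Chamberlin--Courant approval voting (CCAV). Yang and Wang showed that PAV is fixed-parameter tractable in the number~$n$ of voters, and that all three rules are fixed-parameter tractable in the smaller parameter~$\alpha$, the size of a maximum matching of the incidence graph. For MAV and PAV, their proofs depend on Lenstra's algorithm for integer programming. We give one self-contained proof for the three rules. It consists of a pigeonhole argument and a subset-sum dynamic program, and it yields the running times $O^*(2^{O(n^3)})$ and $O^*(2^{O(\alpha^3)})$. We also replace their three algorithms on a given tree decomposition by one algorithm with a single update rule.

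\medskip
\noindent\textbf{Keywords:} multiwinner voting, fixed-parameter tractability, proportional approval voting, minimax approval voting, Chamberlin--Courant, pigeonhole principle, treewidth
\end{abstract}

\section{Introduction}

MAV, PAV, and CCAV are standard rules for electing a committee of $k$ candidates from approval ballots, and computing a winning committee is NP-hard for each of them. Yang and Wang~\cite{YW} mapped out the parameters that make this task tractable. Their paper does not label one result as its main theorem. We take it to be tractability with respect to the number~$n$ of voters, in its two strongest forms there:
\begin{itemize}
\item PAV is FPT with respect to~$n$, even if some members of the committee are prescribed \cite[Theorem~1]{YW};
\item MAV and PAV are FPT with respect to the size $\alpha\le n$ of a maximum matching of the incidence graph \cite[Theorem~13]{YW}.
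\end{itemize}
Both proofs build an integer program and leave the algorithmic work to Lenstra's theorem~\cite{Lenstra} or to an extension of it~\cite{BFNST}.

We prove these results from first principles by letting the committee grow one seat at a time. The pigeonhole principle shows that any optimal committee can be turned into an optimal committee with one more seat by adding and removing a number of candidates bounded in terms of~$n$. The best such change is then found by the dynamic program for subset sum. We also give a short common proof of the other two structural theorems of Yang and Wang, which concern treewidth \cite[Theorems~11 and~12]{YW}. None of our proofs uses an external result.

\bigskip
\emph{Organization.} Section~\ref{sec-pre} puts the three rules into a common form. Section~\ref{sec-related} compares our proofs with earlier ones, and Table~\ref{tab} lists the results. The main argument is in Section~\ref{sec-single}. Section~\ref{sec-structural} treats the structural parameters, and Section~\ref{sec-conclusion} concludes.

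\section{Preliminaries}
\label{sec-pre}

We write $A\oplus B$ for the symmetric difference of two sets. A number lies \emph{between} $a$ and $b$ if it belongs to the closed interval with these endpoints, whichever of them is larger.

\subsection{Elections}

An \emph{election} $(C,V)$ has a set~$C$ of~$m$ candidates and a multiset~$V$ of~$n$ votes. A vote $v\subseteq C$ is the set of candidates that a voter approves. A \emph{$k$-committee} is a set of~$k$ candidates. The three rules score a committee~$w$ by
\[
\mathsf{MAV}(w)=\max_{v\in V}|v\oplus w|,\quad
\mathsf{CCAV}(w)=\sum_{v\in V}\min\{1,|v\cap w|\},\quad
\mathsf{PAV}(w)=\sum_{v\in V}\sum_{i=1}^{|v\cap w|}\frac1i .
\]

\begin{center}
\begin{tabular}{|lp{0.76\textwidth}|}\hline
\multicolumn{2}{|l|}{\wind{$\tau$}}\\ \hline
\textbf{Input:} & An election $(C,V)$, an integer $0\le k\le m$, and a rational threshold~$d$.\\
\textbf{Question:} & Does some $k$-committee have $\tau$-score at most~$d$ (for MAV) or at least~$d$ (for CCAV and PAV)?\\ \hline
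\end{tabular}
\end{center}
In \wind{Annotated $\tau$}, the committee must also contain a given set $C'\subseteq C$.

To treat the rules together, give every vote~$v$ a \emph{utility} $f_v:\{0,\dots,m\}\to\mathbb{Q}$, listed in the input, and let
\[
F(w)=\sum_{v\in V}f_v(|v\cap w|).
\]
A $j$-committee is \emph{optimal} if it maximizes~$F$ among all $j$-committees. We use the utilities
\begin{equation}\label{eq-rules}
f_v(i)=
\begin{cases}
\sum_{h=1}^{i}1/h & \text{for PAV},\\
\min\{1,i\} & \text{for CCAV},\\
\min\{0,\;d-|v|-k+2i\} & \text{for MAV}.
\end{cases}
\end{equation}
For PAV and CCAV, $F$ is the score itself. For MAV, a $k$-committee satisfies $|v\oplus w|=|v|+k-2|v\cap w|$, so its MAV score is at most~$d$ exactly when $F(w)\ge0$. Thus each problem is solved by maximizing~$F$ over the permitted $k$-committees. The numbers in~\eqref{eq-rules} have polynomially many bits.

The utilities~\eqref{eq-rules} are \emph{concave}, meaning that the increments $f(i+1)-f(i)$ are nonincreasing. For concave~$f$ and $a,b\in\{0,\dots,m\}$,
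\begin{equation}\label{eq-concave}
f(a+g)+f(b-g)\ge f(a)+f(b)\quad\text{for every integer $g$ between $0$ and $b-a$.}
\end{equation}
Indeed, by symmetry let $a\le b$. Then $f(a+g)-f(a)$ and $f(b)-f(b-g)$ are both sums of~$g$ consecutive increments, and the first sum starts no later than the second.

\subsection{Graphs}

The \emph{incidence graph} of $(C,V)$ has the candidates and the votes as vertices, and it joins $c$ to $v$ when $c\in v$. We denote the size of a maximum matching of this graph by~$\alpha$.

A \emph{tree decomposition} assigns a set~$B_x$ of vertices, called a \emph{bag}, to every node~$x$ of a rooted tree. The ends of each edge must share a bag, and the nodes whose bags contain a given vertex must form a nonempty connected set. The \emph{width}~$\omega$ is the largest bag size minus one. We need only two properties of the usual \emph{nice} tree decompositions: each node has at most two children, and at most one vertex of its bag is absent from the bags of all its children.

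\subsection{Parameterized Complexity}

The notation~$O^*$ suppresses factors polynomial in the input size. A problem is \emph{fixed-parameter tractable} (FPT) with respect to~$\kappa$ if it can be solved in time $O^*(g(\kappa))$ for some computable function~$g$.

\section{Related Works and Our Contributions}
\label{sec-related}

\subsection{Single Parameters}

Tractability with respect to~$n$ is due to Betzler, Slinko, and Uhlmann~\cite{BSU} for CCAV and to Misra, Nabeel, and Singh~\cite{MNS} for MAV. For PAV it is due to Yang and Wang~\cite{YW}, and it also follows from a mixed integer program of Faliszewski et al.~\cite{FSST}; see~\cite{BFKKN} for extensions. The proofs for MAV and PAV in~\cite{FSST,MNS,YW} group the candidates by their supporters, introduce an integer variable for each group, and rely on Lenstra's algorithm. A complete proof along these lines therefore includes linear programming, lattice basis reduction, and the rounding of convex bodies. The running time is doubly exponential in~$n$, which is also the bound recorded in the 2026 overview by Lassota and Sornat~\cite{LS}.

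A second route is available through integer programs with few constraints, since the program of Peters~\cite{Peters} has only $n+1$ constraints besides the bounds on its variables. The method of Eisenbrand and Weismantel~\cite{EW} computes an optimal vertex of the linear relaxation, uses the Steinitz lemma and a pigeonhole argument to show that an integer optimum is nearby, and finds it by dynamic programming. Graver augmentation~\cite{EHK,EHKKLO} replaces the relaxation by repeated improvement, and it needs a norm bound on Graver elements and a convergence analysis. This route is asymptotically faster than our algorithm, so we claim no running-time record.

The second route is the closest earlier work. We keep its pigeonhole argument on partial sums and its dynamic program, which goes back to Papadimitriou~\cite{Papadimitriou}. We remove the other parts as follows.
\begin{itemize}
\item The search starts from an optimal committee with one seat fewer. There is no linear program to solve and no convergence to analyze, because the algorithm ends after exactly~$k$ rounds.
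\item We move from one committee to another by changing each group of identical candidates at a uniform rate. This explicit schedule takes the place of the Steinitz lemma.
\item Concavity is used directly through~\eqref{eq-concave}. The objective is never linearized, and no auxiliary variables appear.
\end{itemize}

The ingredients have precedents. Growing an optimum one unit at a time is the idea behind successive shortest paths. A uniform-rate schedule is used by Rohwedder~\cite[Section~3]{Rohwedder}, who combines it with the Steinitz lemma. Placing two rounding errors in the same box is Dirichlet's argument for simultaneous approximation. Exchanges between two closest optima are standard in proximity theory~\cite{CGST,HS}, and Lemma~\ref{lem-near} is a sensitivity bound of the kind familiar from that theory. Our contribution is the short and complete proof that results from combining them.

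\subsection{Structural Parameters}

For~$\alpha$, Yang and Wang enumerate the elected candidates among those saturated by a maximum matching, and then they treat MAV and PAV by different integer programs. We keep their enumeration, after which one algorithm serves all three rules.

For treewidth, they give three dynamic programs, each with five cases according to the type of the node and of the vertex involved. We store committees instead of scores and keep a best committee from each equivalence class, a technique that goes back at least to Bern, Lawler, and Wong~\cite{BLW}. One update rule then covers all fifteen cases.

\subsection{Other Related Works}

We do not revisit the remaining results of~\cite{YW}, such as the hardness results and those on bounded numbers of approvals. The question raised there of whether PAV is FPT with respect to~$d$ has been answered positively by Gupta et al.~\cite{GJSSU} and by Lassota and Sornat~\cite{LS}.

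\begin{table}[ht]
\caption{Running times up to polynomial factors. The last two rows assume that a nice tree decomposition of width~$\omega$ is given.}
\label{tab}
\centering
\medskip
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|c|l|l|}\hline
rule & parameter & Yang and Wang~\cite{YW} & this paper\\ \hline
PAV (annotated) & $n$ & $2^{O(n2^n)}$ (Thm.~1) & $2^{O(n^3)}$ (Cor.~\ref{cor-n})\\
MAV, PAV & $\alpha$ & $2^{2^{O(\alpha)}}$ (Thm.~13) & $2^{O(\alpha^3)}$ (Thm.~\ref{thm-alpha})\\
CCAV & $\omega$ & $4^{\omega}$ (Thm.~11) & $4^{\omega}$ (Cor.~\ref{cor-tw})\\
MAV, PAV & $k+\omega$ & $(k+1)^{O(\omega)}$ (Thm.~12) & $(k+1)^{2\omega}$ (Cor.~\ref{cor-tw})\\ \hline
\end{tabular}
\end{table}

\section{Single Parameters}
\label{sec-single}

This section concerns the parameter~$n$. Define the \emph{tally} of a set $w\subseteq C$ as
\[
p(w)=\bigl(|w|,\ (|v\cap w|)_{v\in V}\bigr)\in\mathbb{Z}^{n+1}.
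\]
The tally determines both $|w|$ and $F(w)$. Let $q=2^{n+1}$ and $R=q^{n+2}$.

\begin{lemma}\label{lem-near}
Suppose that the utilities are concave. For every optimal $j$-committee~$w$ with $j<m$, there is an optimal $(j+1)$-committee~$w'$ with $|w\oplus w'|\le R$.
\end{lemma}

\begin{proof}
Choose an optimal $(j+1)$-committee~$w'$ that minimizes $|w\oplus w'|$, and let $z=p(w')-p(w)$. For $D\subseteq w\oplus w'$, put $\delta(D)=p(D\setminus w)-p(D\cap w)$. Then $\delta$ is additive over disjoint sets, $\delta(w\oplus w')=z$, and
\begin{equation}\label{eq-flip}
p(w\oplus D)=p(w)+\delta(D),\qquad p(w'\oplus D)=p(w')-\delta(D).
\end{equation}
Split each of $w'\setminus w$ and $w\setminus w'$ into at most~$2^n$ \emph{classes} of candidates approved by the same votes, and order each class arbitrarily. Let~$L$ be the largest size of a class. Since $|w\oplus w'|\le qL$, it suffices to derive a contradiction from $L>q^{n+1}$.

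For $t=0,\dots,L-1$, let $D_t$ consist of the first $\lfloor t|K|/L\rfloor$ members of every class~$K$, and consider the rounding error
\[
e_t=\delta(D_t)-\tfrac{t}{L}\,z .
\]
To each coordinate of~$e_t$, a class in $w'\setminus w$ contributes a number in $(-1,0]$, and a class in $w\setminus w'$ contributes a number in $[0,1)$. Hence~$e_t$ lies in $[-2^n,2^n)^{n+1}$, which is a union of $q^{n+1}$ half-open unit cubes. So two errors $e_s$ and $e_t$ with $s<t$ lie in the same unit cube.

Let $D=D_t\setminus D_s$. This set contains exactly $t-s$ of the~$L$ members of a largest class, so $\emptyset\ne D\subsetneq w\oplus w'$. Since $D_s\subseteq D_t$, we have
\[
\bigl\|\delta(D)-\tfrac{t-s}{L}\,z\bigr\|_\infty=\|e_t-e_s\|_\infty<1 .
\]
Each coordinate $\delta(D)_i$ is thus an integer at distance less than~$1$ from a point between the integers $0$ and~$z_i$. Therefore $\delta(D)_i$ itself lies between $0$ and~$z_i$.

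In the coordinate for size, $z$ equals~$1$. By~\eqref{eq-flip}, the committees $w\oplus D$ and $w'\oplus D$ therefore have sizes $j$ and $j+1$, in some order. In the coordinates for the votes, we apply~\eqref{eq-concave} and sum, which gives
\[
F(w\oplus D)+F(w'\oplus D)\ge F(w)+F(w').
\]
Hence both new committees are optimal. They differ from~$w$ in $D$ and in $(w\oplus w')\setminus D$, respectively, so both are strictly closer to~$w$ than~$w'$ is. The one of size $j+1$ contradicts the choice of~$w'$.
\end{proof}

\begin{theorem}\label{thm-n}
For concave utilities, an optimal $k$-committee can be computed in time $O^*(2^{O(n^3)})$.
\end{theorem}

\begin{proof}
The empty set is an optimal $0$-committee, so it suffices to pass from an optimal $j$-committee~$w$ with $j<k$ to an optimal $(j+1)$-committee. Let $C=\{c_1,\dots,c_m\}$ and $W_0=\{w\}$. For $i=1,\dots,m$, obtain~$W_i$ from
\[
W_{i-1}\cup\{u\oplus\{c_i\}: u\in W_{i-1}\}
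\]
by discarding every committee~$u$ with $\|p(u)-p(w)\|_\infty>R$ and keeping one committee for each remaining tally. Return a $(j+1)$-committee in~$W_m$ that maximizes~$F$. The running time follows from $|W_i|\le(2R+1)^{n+1}=2^{O(n^3)}$.

For correctness, take~$w'$ from Lemma~\ref{lem-near}. Let~$w_i$ agree with~$w'$ on $c_1,\dots,c_i$ and with~$w$ on the other candidates. We show by induction that the tally $p(w_i)$ occurs in~$W_i$. This holds for $i=0$. Suppose that $u\in W_{i-1}$ has tally $p(w_{i-1})$. Both $u$ and $w_{i-1}$ agree with~$w$ on~$c_i$, so one of $u$ and $u\oplus\{c_i\}$ has tally $p(w_i)$. This tally is not discarded, since $|w\oplus w_i|\le R$. Thus~$W_m$ contains a committee with tally $p(w')$, and that is an optimal $(j+1)$-committee.
\end{proof}

Prescribing part of the committee only shifts the utilities.

\begin{corollary}\label{cor-n}
Suppose that the utilities are concave. Let $C'\subseteq X\subseteq C$, and let~$\ell$ be the number of votes that approve a candidate outside~$X$. In time $O^*(2^{O(\ell^3)})$ one can maximize~$F$ over the $k$-committees~$w$ with $w\cap X=C'$, or report that there is none. In particular, \wind{Annotated $\tau$} can be solved in time $O^*(2^{O(n^3)})$ for $\tau\in\{\mathrm{MAV},\mathrm{CCAV},\mathrm{PAV}\}$.
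\end{corollary}

\begin{proof}
Such a committee exists exactly when $0\le k-|C'|\le|C\setminus X|$. The votes contained in~$X$ contribute a constant to~$F$, so delete them. Give every other vote~$v$ the concave utility $i\mapsto f_v(|v\cap C'|+i)$, delete the candidates of~$X$, and fill the remaining $k-|C'|$ seats by Theorem~\ref{thm-n}. For the last assertion, take $X=C'$ and the utilities~\eqref{eq-rules}.
\end{proof}

\section{Structural Parameters}
\label{sec-structural}

\subsection{Treewidth}

This subsection is independent of Section~\ref{sec-single} and does not use concavity.

\begin{theorem}\label{thm-tw}
Let $1\le r\le m$, and suppose that every utility is constant on $\{r,\dots,m\}$. Given a nice tree decomposition of the incidence graph with width~$\omega$ and polynomially many nodes, an optimal $k$-committee can be computed in time $O^*((r+1)^{2\omega})$.
\end{theorem}

\begin{proof}
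Let~$C_x$ be the set of candidates that occur in the bags of the subtree rooted at~$x$. The \emph{signature} of $u\subseteq C_x$ consists of $|u|$, the set $u\cap B_x$, and the numbers $\min\{r,|v\cap u|\}$ for the votes $v\in B_x$. There are at most $(m+1)(r+1)^{\omega+1}$ signatures.

We compute a family~$W_x$ for every node~$x$, children before parents. Form all unions of one member of~$W_y$ for each child~$y$ and one subset of $C_x\setminus\bigcup_y C_y$. For each signature that occurs, put into~$W_x$ one such union that maximizes~$F$. At the root, return a $k$-committee in the family that maximizes~$F$. A node has at most two children and at most one new candidate, which gives the running time.

For correctness, we first show that if $u,u'\subseteq C_x$ have the same signature and $S\subseteq C\setminus C_x$, then
\begin{equation}\label{eq-replace}
F(u\cup S)-F(u)=F(u'\cup S)-F(u').
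\end{equation}
A vote contained in~$C_x$ contributes~$0$ to both sides. Any other vote~$v$ occurs in a bag outside the subtree of~$x$. So either $v\in B_x$, or~$v$ occurs only outside the subtree, in which case $v\cap C_x\subseteq B_x$. In both cases the signature gives $\min\{r,|v\cap u|\}=\min\{r,|v\cap u'|\}$, and~$v$ contributes equally to both sides.

Call a node \emph{active} if it has been processed and has no processed parent. We maintain an optimal $k$-committee~$w$ such that $w\cap C_y\in W_y$ for all active nodes~$y$. Initially there is no condition. When~$x$ is processed, its children are active, so $u=w\cap C_x$ is among the unions formed. Let~$u'$ be the member of~$W_x$ with the same signature. Since $|u'|=|u|$ and $F(u')\ge F(u)$, equation~\eqref{eq-replace} shows that $u'\cup(w\setminus C_x)$ is again an optimal $k$-committee. It differs from~$w$ only in $C_x\setminus B_x$. These candidates occur only in the subtree of~$x$, so the conditions at the other active nodes still hold. At the root $C_x=C$, and therefore~$W_x$ contains an optimal $k$-committee.
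\end{proof}

\begin{corollary}\label{cor-tw}
Given a tree decomposition as in Theorem~\ref{thm-tw}, \wind{CCAV} can be solved in time $O^*(4^\omega)$, and \wind{MAV} and \wind{PAV} can be solved in time $O^*((k+1)^{2\omega})$.
\end{corollary}

\begin{proof}
The case $k=0$ is trivial. For CCAV take $r=1$. For MAV and PAV take $r=k$ and replace $f_v(i)$ by $f_v(\min\{i,k\})$, which leaves~$F$ unchanged on $k$-committees.
\end{proof}

\subsection{Maximum Matching}

\begin{theorem}\label{thm-alpha}
For $\tau\in\{\mathrm{MAV},\mathrm{CCAV},\mathrm{PAV}\}$, \wind{$\tau$} can be solved in time $O^*(2^{O(\alpha^3)})$. In particular, it is FPT with respect to~$\alpha$.
\end{theorem}

\begin{proof}
Greedily compute a maximal matching of the incidence graph, and let~$X$ be the set of matched candidates. Then $|X|\le\alpha$. By maximality, every vote that approves a candidate outside~$X$ is matched, so there are at most~$\alpha$ such votes. Apply Corollary~\ref{cor-n} with the utilities~\eqref{eq-rules} to each of the at most~$2^\alpha$ sets $C'\subseteq X$, and keep the best committee found.
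\end{proof}

\section{Conclusion}
\label{sec-conclusion}

The tractability of MAV, PAV, and CCAV with respect to $n$ and $\alpha$ follows from one fact about concave utilities: every optimal committee other than~$C$ differs from an optimal committee with one more seat in at most $2^{O(n^2)}$ candidates. The treewidth results follow from one replacement identity. Our exponent $n^3$ arises because the rounding errors of up to $2^{n+1}$ classes are simply added, which suggests the following question.

\begin{openquestion}
Is there an equally short, self-contained proof that \wind{PAV} can be solved in time $O^*(2^{o(n^3)})$?
\end{openquestion}

\end{document}
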